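# On the Size of Models Supported by Pooled Scrambled Sobol Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scrambled Sobol designs have been recommended for pilot experiments on generalized linear models, because they can be chosen before the model is known. We ask how large the unknown model may be when the design pools $R$ independent scrambles of an $n$-point net. Consider any model with $l$ terms and maximal leverage of order $l$. Under nested scrambling, the pooled design keeps, with high probability, a fixed fraction of the L-efficiency of its target distribution once $n$ is a large multiple of $l^{1+1/(2^R-1)}$. No smoothness is assumed. For every digital net with at least $2^R$ factors, this order is necessary, already for polynomial regression. Under affine scrambling, which has the same variance as nested scrambling for every integrand, the exact order is instead $l^{1+1/R}$.

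## 1 Introduction

Consider a generalized linear model (GLM) on $\Omega=[-1,1]^d$ with specification $M=(h,\boldsymbol g,\boldsymbol\beta)$. Here $h$ is the link function, $\boldsymbol g=[g_1,\dots,g_l]^\top$ is the basis, and $\eta=\boldsymbol\beta^\top\boldsymbol g$ is the linear predictor. A design $\xi$ with empirical distribution $F_\xi$ has information matrix
$$\mathsf I(\xi;M)=\int_\Omega w(x;M)\,\boldsymbol g(x)\boldsymbol g(x)^\top\,dF_\xi(x),$$
where $w$ is the usual GLM weight. Replacing $F_\xi$ by a target distribution $F_{\rm tar}$ gives $\mathsf I({\rm tar};M)$, which we assume is nonsingular.

For a nonzero positive semidefinite matrix $\mathsf L$, the L-efficiency ${\rm eff}_{\rm L}(\xi;M)$ is the optimal value of ${\rm tr}[\mathsf I^{-1}\mathsf L]$ divided by its value at $\xi$. We set it to zero if $\xi$ is singular. Define
$$\lambda(\xi;M)=\min_{0\ne f\in{\rm span}(\boldsymbol g)}\frac{\int f^2w\,dF_\xi}{\int f^2w\,dF_{\rm tar}}.\tag{1}$$
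This is the smallest eigenvalue of $\mathsf I({\rm tar};M)^{-1}\mathsf I(\xi;M)$. It is therefore the largest constant such that
$${\rm eff}_{\rm L}(\xi;M)\ge\lambda(\xi;M)\,{\rm eff}_{\rm L}({\rm tar};M)\qquad\text{for all }\mathsf L.\tag{2}$$

Li and Deng (2021) proved that $\lambda\ge1-D(\xi;F_{\rm tar})V_M$, where $D$ is a discrepancy and $V_M$ measures the roughness of the model. On this basis they proposed low-discrepancy pilot designs with a uniform or arcsine target. In their comparisons, scrambled Sobol designs gained ground as the run size grew. A larger pilot, however, will be used to examine larger models, and their bound gives no information once $DV_M\ge1$. This raises the question of how many terms a scrambled Sobol pilot can support.

Besides $l$, the relevant quantity is the maximal leverage
$$\kappa=\sup_x\,w(x;M)\,\boldsymbol g(x)^\top\mathsf I({\rm tar};M)^{-1}\boldsymbol g(x)\ \ge\ l .$$
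For independent random points, a run size of order $\kappa$ times a logarithm suffices (Cohen, Davenport and Leviatan, 2013), but such points have large discrepancy. For low-discrepancy points, Migliorati and Nobile (2015) proved stability of tensor-product polynomial regression with about $l^2$ runs. Temlyakov (2018) showed that nets of size $O(l)$ suffice for trigonometric polynomials whose frequencies fill a box. For hyperbolic crosses, a single rank-1 lattice needs about $l^2$ points (see Byrenheid et al., 2017). Kämmerer (2019) removed this obstacle for trigonometric models by pooling logarithmically many lattices, and we take the idea of pooling from that work. We know of no earlier sharp result for arbitrary models and a fixed number $R\ge2$ of pooled point sets.

In this work we find the thresholds for $R$ pooled scrambles of an $n$-point net. The governing quantity is $l(\kappa/n)^{2^R-1}$ for the nested scramble of Owen (1995), and $l(\kappa/n)^R$ for the affine scramble of Matoušek (1998). Table 1 shows the resulting run sizes. The first column is the familiar quadratic barrier, and our contribution concerns $R\ge2$.

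**Table 1.** Order of $n$ that is necessary and sufficient to keep $\lambda$ bounded away from zero with high probability, for each model with $\kappa=O(l)$. Necessity in the first row is for $d\ge2^R$.

| Scramble | $R=1$ | $R=2$ | $R=3$ | General $R$ |
|---|---|---|---|---|
| Nested | $l^2$ | $l^{4/3}$ | $l^{8/7}$ | $l^{1+1/(2^R-1)}$ |
| Affine | $l^2$ | $l^{3/2}$ | $l^{4/3}$ | $l^{1+1/R}$ |

Section 2 defines the designs and proves the thresholds. Section 3 works through three examples, and Section 4 discusses what remains open. Two probability lemmas are proved in the Appendix.

## 2 Pooled Scrambled Designs and Their L-Efficiency

### 2.1 Nets, Scrambles and Pooling

Let $n=2^m\ge2$. A $(t,m,d)$-net consists of $n$ points of $[0,1)^d$, with exactly $2^t$ of them in every dyadic box of volume $2^{t-m}$. It is *digital* if its points are indexed by $a\in\mathbb F_2^m$, and coordinate $j$ of point $a$ has binary digits $C_ja$ followed by zeros. Here $C_j$ is an $m\times m$ binary matrix. The first $2^m$ Sobol points form a digital net, with $t$ bounded in terms of $d$.

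Both scrambles act independently on the $d$ coordinates.

* The *nested* scramble adds to each digit, modulo 2, a fair random bit indexed by the string of preceding digits. All these bits are independent.
* The *affine* scramble sends the digit sequence $y$ to $Ay+b$ modulo 2. The infinite matrix $A$ is lower triangular with unit diagonal. Its entries below the diagonal, and the entries of $b$, are independent fair bits.

Each scramble permutes the dyadic intervals of every given length, preserves the net property, and makes each point uniformly distributed.

We assume that $F_{\rm tar}$ is a product of continuous distributions, with coordinatewise quantile map $u\mapsto x(u)$. The *pooled design* $\xi_R$ is the image under this map of $R$ independent scrambles of one net. It has $Rn$ runs, in $R$ *blocks*.

Because the blocks are independent and unbiased,
$$\mathbb E D^2(\xi_R;F_{\rm tar})=\mathbb E D^2(\xi_1;F_{\rm tar})/R.$$
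For fixed $R$, the pooled design thus retains the discrepancy rate of a scrambled net (see Hickernell and Yue, 2000).

Write $Qf$ for the average of $f$ over one scrambled net, and $Q_rf$ for its average over block $r$. Put
$$\phi(u)=w(x(u);M)^{1/2}\,\mathsf I({\rm tar};M)^{-1/2}\boldsymbol g(x(u)),\qquad G_r=Q_r(\phi\phi^\top),\qquad\delta=\kappa/n.$$
Unmarked integrals are over $[0,1)^d$, and $|\cdot|$ denotes the Euclidean norm. Then
$$\int\phi\phi^\top={\rm Id},\qquad|\phi|^2\le\kappa,\qquad\lambda(\xi_R;M)=\lambda_{\min}\Big(\frac1R\sum_{r=1}^RG_r\Big).$$
For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the Loewner order. Constants $C$ may change from line to line, but never depend on $n$ or on the model.

### 2.2 Efficiency under Nested Scrambling

We need two lemmas, both proved in the Appendix. The first says that one block cannot greatly overweight any direction. An event is called *overwhelmingly likely* if, for every $A$, it fails with probability at most $C(A,d,t,\varepsilon)n^{-A}$.

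**Lemma 1.** *For $0<\varepsilon<1$ there is $\Lambda=\Lambda(d,\varepsilon)$ with the following property. Let $u_1,\dots,u_{n'}$ be a nested scramble of a $(t,m',d)$-net, where $n'=2^{m'}\le n$. Let $\Phi$ be a Borel function whose values are positive semidefinite matrices of order at most $n$, with $\|\Phi\|\le b$ for some $b>0$. Then it is overwhelmingly likely that*
$$\sum_i\Phi(u_i)\preceq\Lambda\Big(n'\int\Phi+n^\varepsilon b\,{\rm Id}\Big).$$

The second is a moment bound that does not depend on the dimension of the values of the integrand.

**Lemma 2.** *Let $0<\varepsilon<1$, let $q\ge1$ be an integer, and put $s=\lceil q(1+4/\varepsilon)\rceil$. For a nested scramble of a $(t,m,d)$-net and every bounded Borel function $f$ with values in a Euclidean space,*
$$\Big(\mathbb E\Big|Qf-\int f\Big|^{2q}\Big)^{1/q}\le\frac{C(d,t,q,\varepsilon)}n\left[\int|f|^2+n^{\varepsilon-1}\Big(\int|f|^{2s}\Big)^{1/s}\right].$$

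We can now state the main result.

**Theorem 1.** *Let $\xi_R$ pool $R$ nested scrambles of a $(t,m,d)$-net, and let $0<\varepsilon<1$. There is $c=c(d,R,\varepsilon)>0$ such that, for every model with $\kappa\le n^{1-\varepsilon}$ and every integer $q\ge1$,*
$$\Pr\{\lambda(\xi_R;M)<c\}\le C(d,t,R,\varepsilon,q)\left[\,l\Big(\frac\kappa n\Big)^{2^R-1}\right]^q.\tag{3}$$

*Proof.* We follow the directions that the blocks examined so far have failed to measure. Let $P_0={\rm Id}$. Regard $P_{r-1}G_rP_{r-1}$ as an operator on the range of $P_{r-1}$. Let $P_r$ be the orthogonal projection onto the span of its eigenvectors with eigenvalue below $1/2$. For $\alpha$ in the range of $P_{r-1}$,
$$|P_r\alpha|\le2\,|(P_{r-1}G_rP_{r-1}-P_{r-1})\alpha|.\tag{4}$$
Define the probability measure $d\nu=l^{-1}|\phi(u)|^2du$ and the remaining fraction of leverage
$$Y_r(u)=|P_r\phi(u)|^2/|\phi(u)|^2\in[0,1],$$
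with $Y_r=0$ where $\phi=0$.

*Step 1: each block squares the remaining fraction.* Condition on the first $r-1$ blocks, and write
$$Y=Y_{r-1},\qquad\psi=P_{r-1}\phi,\qquad H(u,v)=\psi(u)^\top\psi(v).$$
Since $\int\psi\psi^\top=P_{r-1}$,
$$\int H(u,v)^2dv=|\psi(u)|^2=Y(u)|\phi(u)|^2.\tag{5}$$
Fix $u$ with $\phi(u)\ne0$, and let $f_u(v)=\psi(v)H(u,v)$. Taking $\alpha=\psi(u)$ in (4) gives
$$|P_r\phi(u)|\le2\Big|Q_rf_u-\int f_u\Big|.$$

We bound the two terms in Lemma 2. From $|\psi(v)|^2\le\kappa Y(v)$,
$$\int|f_u|^2\le\kappa|\phi(u)|^2U(u),\qquad\text{where}\quad U(u)=|\phi(u)|^{-2}\int Y(v)H(u,v)^2dv.$$
Also $|f_u(v)|^2\le|\phi(u)|^2Y(v)^2|\phi(v)|^4$. Since $l\le\kappa$,
$$\Big(\int|f_u|^{2s}\Big)^{1/s}\le|\phi(u)|^2\Big(\kappa^{2s-1}l\int Y^{2s}d\nu\Big)^{1/s}\le|\phi(u)|^2\kappa^2\|Y\|_{L^{2s}(\nu)}^2.$$
Let $\mathbb E_r$ denote expectation over block $r$. Lemma 2 and the hypothesis $n^{\varepsilon-1}\kappa\le1$ give
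$$\big(\mathbb E_rY_r(u)^q\big)^{1/q}\le C\delta\Big(U(u)+\|Y\|^2_{L^{2s}(\nu)}\Big).\tag{6}$$

It remains to integrate $U^q$. We have
$$\int U^qd\nu\le\frac1l\iint Y(u)^{q-1}Y(v)^qH(u,v)^2\,du\,dv\le\frac1l\iint Y(u)^{2q-1}H(u,v)^2\,du\,dv=\int Y^{2q}d\nu.$$
The first inequality follows from Hölder's inequality and (5). The second uses the weighted arithmetic–geometric mean inequality and the symmetry of $H$. The equality is (5) again.

As $s\ge q$, (6) now yields
$$\mathbb E_r\int Y_r^q\,d\nu\le C\delta^q\|Y\|_{L^{2s}(\nu)}^{2q}.$$
Take expectations over the earlier blocks and apply Jensen's inequality. With norms taken under $\Pr\otimes\,\nu$, the result is
$$\|Y_r\|_q\le C\delta\,\|Y_{r-1}\|_{2s}^2.\tag{7}$$

*Step 2: no direction remains.* Since $Y_0\le1$, induction on $r$ in (7), for all $q$ simultaneously, gives $\|Y_r\|_q\le C\delta^{2^r-1}$. Moreover,
$${\rm rank}\,P_R=\int|P_R\phi|^2=l\int Y_R\,d\nu.$$
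The rank is an integer, so
$$\Pr\{P_R\ne0\}\le\mathbb E({\rm rank}\,P_R)^q\le C\big(l\delta^{2^R-1}\big)^q.$$

*Step 3: the eigenvalue bound.* Apply Lemma 1 to $\Phi=\phi\phi^\top$. It gives $\|G_r\|\le2\Lambda$ for every $r$, except with probability at most $Cn^{-q(2^R-1)}$. This probability is absorbed in (3), because $\delta\ge1/n$. Suppose that these norm bounds hold and that $P_R=0$.

For a unit vector $\alpha$, put $a=(\sum_r\alpha^\top G_r\alpha)^{1/2}$ and $e_r=|\alpha-P_r\alpha|$. The vector $(P_{r-1}-P_r)\alpha$ is the component of $P_{r-1}\alpha$ on the eigenvalues of $P_{r-1}G_rP_{r-1}$ that are at least $1/2$. Hence
$$e_r-e_{r-1}\le|(P_{r-1}-P_r)\alpha|\le\sqrt2\,|G_r^{1/2}P_{r-1}\alpha|\le\sqrt2\,a+2\sqrt\Lambda\,e_{r-1}.$$
Since $e_0=0$ and $e_R=1$, we get $1\le\sqrt2R(1+2\sqrt\Lambda)^{R-1}a$. Therefore
$$\lambda(\xi_R;M)\ge c:=\frac1{2R^3(1+2\sqrt\Lambda)^{2R-2}}.\qquad\square$$

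Recursion (7) explains the exponent. A block reduces both the number of poorly measured directions and their leverage. The next block then faces a smaller leverage, and so achieves a larger reduction.

If $\kappa=O(l)$, the theorem applies with $\varepsilon=2^{-R}$, and the right side of (3) is small, once $n$ is a large multiple of $l^{1+1/(2^R-1)}$. The model need not lie in any reproducing kernel Hilbert space. Since $q$ is arbitrary, one realized design can also serve a large model space.

**Corollary 1.** *Let $\mathcal M_0$ consist of at most $n^A$ models, each satisfying $l(\kappa/n)^{2^R-1}\le n^{-\varepsilon}$. Suppose that, for every $M\in\mathcal M$, there are $M_0\in\mathcal M_0$ and $a>0$ such that the basis of $M$ lies in the span of the basis of $M_0$, and*
$$a\,w(\cdot\,;M_0)\le w(\cdot\,;M)\le\omega a\,w(\cdot\,;M_0).$$
*Under nested scrambling, with probability at least $1-C/n$,*
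$${\rm eff}_{\rm L}(\xi_R;M)\ge(c/\omega)\,{\rm eff}_{\rm L}({\rm tar};M)\qquad\text{for all }M\in\mathcal M\text{ and all }\mathsf L.$$
*Here $c=c(d,R,\varepsilon)>0$ and $C=C(A,d,t,R,\varepsilon)$.*

*Proof.* Each model in $\mathcal M_0$ has $\kappa\le n^{1-\varepsilon2^{-R}}$. Apply Theorem 1 with $q\ge(A+1)/\varepsilon$, and take a union bound. By (1), $\lambda(\xi_R;M)\ge\lambda(\xi_R;M_0)/\omega$. Now use (2). $\square$

### 2.3 Sharpness of the Exponent

Put $d_0=2^R$. When its factors are grouped into dyadic levels, a scrambled digital net becomes a regular fraction with permuted levels. The next lemma combines the alias relations of $R$ such fractions into one relation that avoids the highest interaction.

**Lemma 3.** *Let each of $X_1,\dots,X_R\subset(\mathbb F_2^k)^{d_0}$ be obtained from a nonempty affine subspace by permuting the $2^k$ levels of each factor. Suppose their union contains at most half of the cells. Then there is a function $f$ that vanishes on the union and has mean square at least one over all cells. It is a sum of $d_0$ terms, each of which is a product of $\pm1$-valued functions of single factors and omits at least one factor.*

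*Proof.* For each $r$, choose uniformly and independently an $\mathbb F_2$-valued affine function $\ell_r$ that vanishes on the $r$th subspace. In terms of the permuted levels $z_j$, the function $(-1)^{\ell_r}$ has the form
$$A_r(z)=\prod_ja_{rj}(z_j),\qquad a_{rj}(z_j)=\pm1.$$
It equals $1$ on $X_r$. At each cell outside $X_r$, it equals $-1$ with probability $1/2$. Some choice therefore has $A_1=\dots=A_R=-1$ on a fraction at least $2^{-R-1}$ of the cells. Fix that choice.

Label the factors by the binary words $j=(j_1,\dots,j_R)$, and set
$$f(z)=\prod_{r=1}^R\Big(\prod_{j:\,j_r=0}a_{rj}(z_j)-\prod_{j:\,j_r=1}a_{rj}(z_j)\Big).$$
The $r$th bracket is $0$ where $A_r=1$, and is $\pm2$ elsewhere. Thus $f$ vanishes on every $X_r$, and its mean square is at least $4^R2^{-R-1}\ge1$.

Expanding the product gives one term for each $\sigma\in\{0,1\}^R$. That term involves only factors with $j_r=\sigma_r$ for some $r$. It therefore omits the factor labelled $(1-\sigma_1,\dots,1-\sigma_R)$. $\square$

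**Theorem 2.** *Let $\xi_R$ pool $R$ scrambles, of either kind, of a digital $(t,m,d)$-net with $d\ge d_0=2^R$. The following statements hold almost surely, with constants depending only on $R$.*

*(a) For each integer $0\le i\le m-t$, there is a linear model, fixed before scrambling, such that*
$$l\asymp(2^{-i}n)^{1-2^{-R}},\qquad\kappa=2^il,\qquad l(\kappa/n)^{2^R-1}\asymp1,$$
*and $\mathsf I(\xi_R;M)$ is singular.*

*(b) Let the target be arcsine, and let $1\le p\le2^{m-t}$. Consider linear regression on the monomials in $x_1,\dots,x_{d_0}$ that have degree less than $p$ in each variable and omit at least one variable. Then $l=p^{d_0}-(p-1)^{d_0}$, $\kappa\le2^{d_0-1}l$, and*
$$\lambda(\xi_R;M)\le C\,\frac{n^{1/d_0}}p\le C'\Big(\frac{n^{1-2^{-R}}}l\Big)^{1/(2^R-1)}.$$

*Proof.* (a) Let $k$ be the least integer with $2^{kd_0}\ge2R\,2^{m-i}$. In the strip $u_1<2^{-i}$, divide the range of each of the first $d_0$ coordinates into $2^k$ equal levels. Let the model be spanned by the functions that vanish outside the strip and, within it, depend on at most $d_0-1$ of these levels. Then
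$$l=2^{kd_0}-(2^k-1)^{d_0}\asymp2^{k(d_0-1)}.$$
The model is invariant under level permutations, so its leverage is constant on the strip. The leverage integrates to $l$, which gives $\kappa=2^il$. The stated orders follow from $2^{kd_0}\asymp2^{-i}n$.

Each block has $2^{m-i}$ points in the strip. Before scrambling, these are the points with a prescribed string of $i$ leading digits in the first coordinate. Their indices form an affine subspace of $\mathbb F_2^m$, and their unscrambled levels are linear functions of the index. Scrambling permutes the levels of each factor. Lemma 3 now supplies a nonzero function in the model that vanishes at every run.

(b) Products of normalized Chebyshev polynomials form an orthonormal basis whose squares are at most $2^{d_0-1}$. This bounds $\kappa$.

Take $k$ and $f$ from part (a) with $i=0$, so that $2^k\asymp n^{1/d_0}$. Enlarging the basis can only decrease $\lambda$, and $\lambda\le1$ because the model contains the constants. We may therefore assume that $p$ is a power of two and that $p/2^k$ exceeds a large constant.

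In the expansion of $f$, replace each one-variable step function $b$ by the Fejér mean $\tilde b$, of degree $p-1$, of its cosine series. Call the result $\tilde f$. Since $x_j=-\cos\pi u_j$, the function $\tilde f$ belongs to the polynomial model.

The Fejér kernel is nonnegative and has mass $O(1/(p\rho))$ beyond distance $\rho$. Hence $|\tilde b|\le1$ and
$$|\tilde f(u)-f(u)|^2\le C\sum_{j=1}^{d_0}\big(1+p\,{\rm dist}(u_j,2^{-k}\mathbb Z)\big)^{-2}.$$
In each coordinate $u_j$, a dyadic interval of length $1/p$ has mass $1/p$ under both the design and the target. Summing over these intervals shows that the right side has mean at most $C2^k/p$ under both measures.

Since $f$ vanishes on the design, the design mean of $\tilde f^2$ is at most $C2^k/p$. Since $\int f^2\ge1$, the target mean of $\tilde f^2$ is at least $1/4$. Substitution in (1) gives the first bound. The second follows from $l\le d_0p^{d_0-1}$. $\square$

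The proof does not use the distribution of the scrambles. When $d\ge2^R$, no other coordinatewise way of permuting the dyadic intervals can therefore improve the exponent in Theorem 1.

### 2.4 Choice of Scramble

The two scrambles give $Qf$ the same variance for every $f\in L^2$ (Matoušek, 1998; Owen, 2003). For a digital net in base 2, Pan and Owen (2023) showed that
$${\rm var}(Qf)\le\frac\Gamma n\int f^2,\qquad\Gamma=2^{t+d-1}.\tag{8}$$
The next theorem derives a threshold from (8) alone and shows that affine scrambling does no better.

**Theorem 3.** *Let $\xi_R$ pool $R$ scrambles of a digital $(t,m,d)$-net, where $d\ge1$.*

*(a) For either scramble, every model, and $0<\theta\le1$,*
$$\Pr\Big\{\lambda<\frac1{4R^2}\Big\}\le4l(\Gamma\delta)^R,\qquad\Pr\{\lambda\le1-\theta\}\le l\Big(\frac{e\Gamma\delta}\theta\Big)^{\theta R}.$$

*(b) For $1\le k\le m$ and $1\le l\le2^k$, there is a linear model with $l$ terms and $2^k<\kappa\le2^{k+1}$ such that, under affine scrambling,*
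$$\Pr\{\mathsf I(\xi_R;M)\text{ is nonsingular}\}\le\frac{8^R}{l\delta^R}.$$

*Proof.* (a) Applying (8) to the components of $\phi\phi^\top\alpha$, for an arbitrary vector $\alpha$, gives
$$\mathbb E({\rm Id}-G_r)^2\preceq\Gamma\delta\,{\rm Id}.$$
Let $Z_r$ be the positive part of ${\rm Id}-G_r$. Then $0\preceq Z_r\preceq{\rm Id}$, $G_r\succeq{\rm Id}-Z_r$, and $\mathbb EZ_r^2\preceq\Gamma\delta\,{\rm Id}$. By independence, the expected squared Frobenius norm of $Z_1\cdots Z_R$ is at most $l(\Gamma\delta)^R$.

Thus $\|Z_1\cdots Z_R\|\le1/2$, except with probability at most $4l(\Gamma\delta)^R$. On this event, every unit vector $\alpha$ satisfies
$$\frac12\le|\alpha-Z_1\cdots Z_R\alpha|\le\sum_r|({\rm Id}-Z_r)\alpha|\le\sum_r(\alpha^\top G_r\alpha)^{1/2}\le R\Big(\frac1R\sum_r\alpha^\top G_r\alpha\Big)^{1/2}.$$
This proves the first bound.

For the second, we use the matrix Bennett inequality (Tropp, 2012, Theorem 6.1). It implies that independent centered symmetric $l\times l$ matrices $X_r\preceq{\rm Id}$, with $\|\sum_r\mathbb EX_r^2\|\le v$, satisfy
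$$\Pr\Big\{\lambda_{\max}\Big(\sum_rX_r\Big)\ge y\Big\}\le l(ev/y)^y,\qquad y>0.$$
Take $X_r={\rm Id}-G_r$, $v=R\Gamma\delta$ and $y=\theta R$.

(b) Identify $\mathbb F_2^k$ with the field $\mathbb F_{2^k}$. Let $y$ consist of digits $m+1,\dots,m+k$ of $u_1$, and let $z$ consist of the next $k$ digits. For $l$ distinct field elements $\gamma$, take as basis the indicators of
$$E_\gamma=\{z=\gamma y,\ y\ne0\}.$$
These sets are disjoint, and each has volume $(2^k-1)/4^k$. Hence $\kappa=4^k/(2^k-1)$.

In one block, the point with index $a$ has $(y,z)=BC_1a+b$. The $2k\times m$ matrix $B$ and the vector $b$ are uniform and independent. It follows that
$$z-\gamma y=B_\gamma C_1a+b_\gamma,$$
where $(B_\gamma,b_\gamma)$ is uniform and $B_\gamma$ is $k\times m$. For $\gamma\ne\gamma'$, the map $(y,z)\mapsto(z-\gamma y,z-\gamma'y)$ is a linear bijection. The pairs $(B_\gamma,b_\gamma)$ are therefore pairwise independent.

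The block misses $E_\gamma$ whenever $b_\gamma\notin{\rm range}(B_\gamma)$. This event has probability at least
$$\tfrac12\Pr\{{\rm rank}\,B_\gamma<k\}=\tfrac12\Big[1-\prod_{i=0}^{k-1}(1-2^{i-m})\Big]\ge2^{k-m-2}\ge\delta/8.$$
Let $N$ count the values of $\gamma$ for which this event occurs in all $R$ blocks. Then $\mathbb EN\ge l(\delta/8)^R$, and pairwise independence gives ${\rm var}\,N\le\mathbb EN$. By Chebyshev's inequality, $\Pr\{N=0\}\le8^R/(l\delta^R)$. The design is singular whenever $N>0$. $\square$

In the worst case, then, $R$ nested scrambles reach the threshold of $2^R-1$ affine ones. The two scrambles are also known to differ for median estimates of smooth integrals, but there the affine scramble is the better one (Goda and Suzuki, 2025).

## 3 Examples

**Example 1.** Take the 128-run scrambled Sobol design used in Example 3 of Li and Deng (2021), and group any two factors into 16 equally probable levels. The additive model has only 31 parameters. The design occupies at most half of the 256 cells, so Lemma 3 with $R=1$ shows that it is singular, whatever scramble is drawn.

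For $R=2$, group four factors into 32 levels and omit the four-factor interaction. This model has $32^4-31^4=125{,}055$ parameters. Two blocks with $524{,}288$ runs in total cannot estimate it.

**Example 2.** Let the target be arcsine, and let the basis consist of $l$ monomials with a downward closed set of exponents. Under constant weight, the Chebyshev basis gives $\kappa\le2^dl$. If $|\eta|\le B$ on $\Omega$, the logistic weight varies by a factor of at most $\cosh^2(B/2)$. The probit weight also varies by a factor depending only on $B$.

Apply Theorem 1 to the constant-weight model, and compare weights as in Corollary 1. With probability at least $0.99$, two nested blocks of size $O(l^{4/3})$ retain a fraction of the target's L-efficiency that depends only on $d$ and $B$. This holds simultaneously for both links, all sub-bases, all such coefficient vectors, and all $\mathsf L$. For $d\ge4$, Theorem 2(b) shows that the order $l^{4/3}$ cannot be lowered, even at $\boldsymbol\beta=0$.

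**Example 3.** Take the model of Theorem 3(b) with $k=\lfloor0.7m\rfloor$ and $l=2^k$. Then $l\delta^2\asymp n^{0.1}$ and $l\delta^3\asymp n^{-0.2}$. Two affine scrambles of a Sobol net give a singular design with probability $1-O(n^{-0.1})$. Two nested scrambles of the same net give $\lambda\ge c$ with probability $1-O(n^{-A})$ for every $A$. Yet the two designs have the same mean squared discrepancy.

## 4 Discussion

We have determined how the worst-case run size of a scrambled Sobol pilot depends on the number of independent blocks. A fixed number of blocks preserves the discrepancy rate. With nested scrambling and $\kappa=O(l)$, the design supports of order $n^{1-2^{-R}}$ terms, so each further block halves the gap in the exponent.

With logarithmically many blocks, either scramble matches independent sampling. Indeed, Theorem 3(a) gives $\lambda>1/2$ with probability at least $0.99$ when $n\ge8e\Gamma\kappa$ and $R\ge\log_2(100l)$.

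Three questions remain open. First, Theorem 1 holds in every dimension, but we have proved it sharp only for $d\ge2^R$. With fewer factors, nested blocks may support larger models. Second, our proof gives a very small constant $c$, so Theorem 1 identifies an order of growth and does not yield a usable numerical guarantee for small pilots. Third, the model in Theorem 3(b) depends on fine binary digits. We do not know whether the two scrambles also have different thresholds for hierarchical polynomial models.

## Appendix

*Proof of Lemma 1.*

We use a consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $Z_J$ are independent positive semidefinite matrices of order at most $n$, with $\|Z_J\|\le b_0$, then
$$\Pr\Big\{\Big\|\sum_JZ_J\Big\|>2\Big\|\sum_J\mathbb EZ_J\Big\|+1\Big\}\le ne^{-1/b_0}.\tag{9}$$

We argue by induction on $d$. For $d=0$ the function is constant, and $\Lambda=1$ works. Let $d\ge1$ and $\Lambda'=\Lambda(d-1,\varepsilon/2)$. Multiplying $\Phi$ on both sides by $(n'\int\Phi+n^\varepsilon b\,{\rm Id})^{-1/2}$, we may assume
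$$n'\int\Phi\preceq{\rm Id},\qquad\|\Phi\|\le n^{-\varepsilon}.$$
We must then bound $\|\sum_i\Phi(u_i)\|$ by a constant.

Let $\Phi_k$ be the average of $\Phi$, in the first variable, over dyadic intervals of length $2^{-k}$. Let $\Phi_\infty=\Phi$. For a dyadic interval $J$, put
$$S_k(J)=\sum_{i:\,u_{i1}\in J}\Phi_k(u_i),\qquad S_k=S_k([0,1)),\qquad T(J)=n'\int_{J\times[0,1)^{d-1}}\Phi.$$

Suppose $|J|=2^{-k}$ with $k\le m'-t$, and condition on the scramble of the first coordinate. The other coordinates of the points with $u_{i1}\in J$ form a nested scramble of a $(t,m'-k,d-1)$-net. On this strip, $\Phi_k$ does not depend on the first variable. By induction and a union bound over at most $2n$ intervals, it is overwhelmingly likely that
$$S_k(J)\preceq\Lambda'\big(T(J)+n^{-\varepsilon/2}{\rm Id}\big)\qquad\text{whenever }|J|=2^{-k},\ k\le m'-t.\tag{10}$$
In particular, $\|S_0\|\le2\Lambda'$ on this event.

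We pass from level $0$ to level $m'-t$ in at most $\lceil4/\varepsilon\rceil$ steps, each of length at most $\lceil(\varepsilon/4)\log_2n\rceil$. Consider a step from $k$ to $k'$, and let $J$ range over the intervals of length $2^{-k}$. Each $J$ contains at most $2n^{\varepsilon/4}$ intervals of length $2^{-k'}$. With $\tau=2n^{-\varepsilon/4}$, (10) therefore gives
$$S\preceq\Lambda'\big(T(J)+\tau\,{\rm Id}\big)\qquad\text{for both }S=S_k(J)\text{ and }S=S_{k'}(J).$$
Let $\Pi_J$ be the spectral projection of $T(J)$ onto its eigenvalues above $\tau$, and let $\Pi_J^\perp={\rm Id}-\Pi_J$. These projections are not random. For both choices of $S$,
$$\Pi_JS\Pi_J\preceq2\Lambda'T(J),\qquad\|\Pi_J^\perp S\Pi_J^\perp\|\le2\Lambda'\tau.\tag{11}$$

Now condition on the scrambles of coordinates $2,\dots,d$, and on the bits that determine the first $k$ digits of coordinate 1. The matrices $Z_J=\Pi_J^\perp S_{k'}(J)\Pi_J^\perp$ depend on disjoint sets of the remaining bits. They are thus independent, with means $\Pi_J^\perp S_k(J)\Pi_J^\perp$.

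Apply (9) to the truncated matrices $Z_J\mathbf 1\{\|Z_J\|\le2\Lambda'\tau\}$. Truncation can only decrease the means, and it changes nothing on the event (10). It is therefore overwhelmingly likely that
$$\Big\|\sum_JZ_J\Big\|\le2\Big\|\sum_J\Pi_J^\perp S_k(J)\Pi_J^\perp\Big\|+1.$$

Every positive semidefinite $S$ and orthogonal projection $\Pi$ satisfy
$$S\preceq2\Pi S\Pi+2\Pi^\perp S\Pi^\perp,\qquad\Pi^\perp S\Pi^\perp\preceq2S+2\Pi S\Pi.$$
Combining these with (11) and $\sum_JT(J)\preceq{\rm Id}$, we obtain
$$\|S_{k'}\|\le4\Lambda'+2\big[2(2\|S_k\|+4\Lambda')+1\big]=8\|S_k\|+20\Lambda'+2.$$
After at most $\lceil4/\varepsilon\rceil$ steps, this bounds $\|S_{m'-t}\|$ in terms of $d$ and $\varepsilon$.

Finally, each interval $J$ of length $2^{t-m'}$ contains $2^t$ first coordinates, so $\|S_\infty(J)\|\le2^tn^{-\varepsilon}$. Condition as before, with $k=m'-t$, and apply (9) directly to the matrices $S_\infty(J)$. It is overwhelmingly likely that $\|S_\infty\|\le2\|S_{m'-t}\|+1$. $\square$

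*Proof of Lemma 2.*

Here $\|\cdot\|_p$ is a norm over the scramble, and $\|\cdot\|_{L^p}$ is a norm on the cube. We first show that every bounded scalar function $g\ge0$ satisfies
$$\|Qg\|_q\le C\Big(\int g+n^{\varepsilon/2-1}\|g\|_{L^s}\Big).\tag{12}$$
We may assume that $b=n^{\varepsilon/4}\|g\|_{L^s}$ is positive. Lemma 1, with $\varepsilon/4$ in place of $\varepsilon$, gives
$$Q(g\mathbf 1_{g\le b})\le\Lambda\Big(\int g+n^{\varepsilon/4-1}b\Big)$$
except with probability at most $Cn^{-q}$. The left side never exceeds $b$, so the exceptional event contributes at most $Cb/n$ to its norm. For the remaining part, Jensen's inequality and the uniformity of each point give
$$\|Q(g\mathbf 1_{g>b})\|_q\le\|g\mathbf 1_{g>b}\|_{L^q}\le b^{1-s/q}\|g\|_{L^s}^{s/q}\le n^{-1}\|g\|_{L^s}.$$
This proves (12).

We also use the inequality of Burkholder (1988). For martingale differences $\zeta_i$ in a Hilbert space, with an arbitrary initial term,
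$$\Big\|\sum_i\zeta_i\Big\|_{2q}^2\le(2q-1)^2\Big\|\sum_i|\zeta_i|^2\Big\|_q\le(2q-1)^2\sum_i\|\zeta_i\|_{2q}^2.\tag{13}$$

Following Owen (1997), decompose $f$ into Haar components. Let $E^{(j)}_i$ average coordinate $j$ over dyadic intervals of length $2^{-i}$, and let $E^{(j)}_{-1}=0$. For $k\in\{0,\dots,m\}^d$, put
$$f_k=\prod_j\big(E^{(j)}_{k_j}-E^{(j)}_{k_j-1}\big)f,\qquad f_*=f-\sum_kf_k.$$
These components are orthogonal, and $f_0=\int f$. Each has $L^{2s}$ norm at most $2^d\|f\|_{L^{2s}}$.

Fix the scrambles of all coordinates except $j$, and reveal that of coordinate $j$ one digit at a time. Any collection of the terms $Qf_k$, grouped by $k_j$, then forms a martingale difference sequence. Applying (13) in each coordinate in turn gives
$$\Big\|\sum_{k\ne0}Qf_k\Big\|_{2q}^2\le C\sum_{k\ne0}\|Qf_k\|_{2q}^2.\tag{14}$$
We claim that
$$\|QF\|_{2q}^2\le\frac Cn\big\|Q|F|^2\big\|_q\qquad\text{for }F=f_k\ (k\ne0)\text{ and for }F=f_*.\tag{15}$$

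Consider $f_k$ first. If $\sum_jk_j\le m-t$, the net property gives $Qf_k=0$. Otherwise, partition the cube into dyadic boxes $B=\prod_jB_j$ with sides $2^{-\max(k_j-1,0)}$. Each box contains $N_B\le2^{t+d}$ points. On $B$, the function $f_k$ is a fixed vector $a_B$ times a product of signs, one for the $k_j$th digit of each coordinate with $k_j>0$.

Condition on the bits that determine which box contains each point. Then
$$nQf_k=\sum_Bc_Ba_B\prod_{j:\,k_j>0}\sigma_{j,B_j},$$
where the $c_B$ are fixed, $|c_B|\le N_B$, and the $\sigma_{j,B_j}$ are independent random signs. Distinct boxes give distinct products of signs. Applying (13) once per coordinate bounds the squared conditional $2q$-norm of this sum by
$$C\sum_BN_B^2|a_B|^2\le Cn\,Q|f_k|^2.$$
Removing the conditioning proves (15) for $f_k$.

For $f_*$, call two points neighbours if they share their first $m$ digits in some coordinate. Scrambling does not change this relation, and each point has fewer than $d2^t$ neighbours. The points can therefore be split into $d2^t$ classes, none containing a pair of neighbours. Given the first $m$ digits of all coordinates, the vectors $f_*(u_i)$ within a class are independent and centered. The first inequality in (13), applied to each class, proves (15) for $f_*$.

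Finally, combine (14) and (15), and apply (12) to each $|F|^2$. By orthogonality,
$$\Big\|Qf-\int f\Big\|_{2q}^2\le\frac Cn\Big(\int|f|^2+(m+1)^dn^{\varepsilon/2-1}\|f\|_{L^{2s}}^2\Big).$$
Since $(m+1)^d\le Cn^{\varepsilon/2}$, the lemma follows. $\square$
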